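\documentclass{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}

\title[Tails of sums with small relative error]{Tails of Sums of Independent Random Variables with Small Relative Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We approximate the tail probability $\P(S>t)$ of a finite sum of arbitrary independent real random variables with small relative error, and without changing the level $t$. The formula treats the large summands exactly and applies a saddlepoint approximation to the others. For probabilities of at least $e^{-p}$, where $p\ge1$, it is accurate within a factor $1\pm\eta$, and uses integrals of dimension $O(p/\eta^2)$, whatever the number of summands. The same estimate holds for $k$-wise independent summands when $k\ge Cp/\eta^2$, and this order of $k$ cannot be lowered.
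\end{abstract}

\maketitle

\section{Introduction}

Hitczenko and Montgomery-Smith (1999) deduced from the moment inequality of Lata{\l}a (1997) the following description of the tail of a sum $S=X_1+\dots+X_n$ of independent symmetric random variables. Suppose that $s=\sum X_iI(|X_i|\le t)$ satisfies $\|s\|_2\le2t$, and let $p_t$ be the smallest $p\ge2$ with $\|s\|_p\ge 2t$. Then, with positive absolute constants,
\begin{equation}\label{hms}
\begin{aligned}
\P(|S|>t)&\ge c\big\{\P(\max|X_i|>t)+e^{-\alpha p_t}\big\},\\
\P(|S|>4t)&\le C\big\{\P(\max|X_i|>t)+e^{-\delta p_t}\big\}.
\end{aligned}
\end{equation}
The two bounds differ in the level, in the exponent, and in the factor in front.

Later work removed one or another of these losses. The estimates of Hitczenko and Montgomery-Smith (2001) and of Klass and Nowicki (2007) lose nothing in the exponent, but they change both the level and the probability by constant factors. Hahn and Klass (1997) keep the level: for identically distributed summands they construct a function $F$ with $cF(t)^2\le\P(S\ge t)\le2F(t)$. None of these results determines the probability at a given level within a bounded factor. The classical results that do so need assumptions such as boundedness or Bernstein's condition (Feller (1943), Fan, Grama and Liu (2015)), or regularity of the tails (see Nagaev (1979)). There is also a numerical scheme of Li and Shi (2014), which reaches any relative accuracy by a recursion over all $n$ summands.

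In this note we remove the three losses at once, together with the assumption of symmetry. In Section 2 we define from the marginal distributions a function $F_\lambda$ such that, for all real $t$ and $1\le p\le c\lambda$,
\begin{equation}\label{intro}
|\P(S>t)-F_\lambda(t)|\le C\sqrt{p/\lambda}\,\big\{F_\lambda(t)+e^{-p}\big\}.
\end{equation}
Nothing is assumed about the distributions of the summands. The price is that $F_\lambda$ is less simple than the expressions in \eqref{hms}. It keeps track of up to $3\lambda$ large summands, instead of one.

In Section 3 we weaken the independence as well: \eqref{intro} remains true for $k$-wise independent summands with $k\ge\lambda$. Upper bounds of Chernoff type for such summands go back to Schmidt, Siegel and Srinivasan (1995). Comparisons with the true tail of the independent sum were obtained by Diakonikolas, Gopalan, Jaiswal, Servedio and Viola (2010) for Rademacher sums, and by Gopalan, O'Donnell, Wu and Zuckerman (2010) for hypercontractive summands. Those comparisons control the absolute error, so to see a probability of size $e^{-p}$ they need $k$ of order at least $e^{2p}$. We need only $k$ of order $p$. An example in Section 4 shows that the error terms in both theorems have the right order.

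We write $c$ and $C$ for positive absolute constants, not necessarily the same at each occurrence, and $\gamma$ for a standard normal variable, with distribution function $\Phi$. A sequence is $k$-wise independent if any $k$ or fewer of its terms are independent.

\section{Tail estimates via conditioning on the large summands}

Let $X_1,\dots,X_n$ be independent real random variables. Subtracting constants from them only shifts $t$, so we assume that each has median $0$. We split the summands into large and bounded ones, and control the error by a concentration inequality. For the absolute error this plan goes back to Kolmogorov (1956).

Put
\[
D(u)=\sum_i\E\min(1,X_i^2/u^2)\quad(u>0),\qquad D(0)=\sum_i\P(X_i\ne0).
\]
This function is continuous and decreases to $0$. Given $\lambda\ge1$, let $u=u_\lambda$ be the least $u\ge0$ with $D(u)\le\lambda$. Thus either $u=0$ or $D(u)=\lambda$. Let
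\[
A=\{i:|X_i|>u\},\qquad B=\sum_{i\in A}X_i ,
\]
and note that $\E|A|\le\lambda$. For each set $J$ with $\P(A=J)>0$ let
\[
\Lambda_J(\theta)=\sum_{i\notin J}\log\E\big(e^{\theta X_i}\,\big|\,|X_i|\le u\big).
\]
We approximate the tail of the sum of the bounded terms by a function $\Psi_J$ with values in $[0,1]$. If $\Lambda_J$ is linear, as it is when $u=0$, put $\Psi_J(y)=I(y<\Lambda_J'(0))$. Otherwise $\Lambda_J'$ is strictly increasing. We then put $\Psi_J(y)=0$ for $y>\Lambda_J'(1/u)$, and $\Psi_J(y)=1$ for $y<\Lambda_J'(-1/u)$. If $y=\Lambda_J'(\theta)$ with $|\theta|\le1/u$, we use Esscher's expression
\begin{equation}\label{esscher}
\exp\big(\Lambda_J(\theta)-\theta y+\tfrac12\theta^2\sigma^2\big)\,\Phi(-|\theta|\sigma),\qquad\sigma^2=\Lambda_J''(\theta),
\end{equation}
as the value of $\Psi_J(y)$ when $\theta\ge0$, and of $1-\Psi_J(y)$ when $\theta<0$. Finally, let $F_\lambda(t)=\E\Psi_A(t-B)$, that is,
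\begin{equation}\label{F}
F_\lambda(t)=\sum_J\ \prod_{i\notin J}\P(|X_i|\le u)\int\Psi_J\Big(t-\sum_{i\in J}x_i\Big)\prod_{i\in J}I(|x_i|>u)\,\P(X_i\in dx_i).
\end{equation}

\begin{theorem}\label{main}
There are absolute constants $c,C,C'>0$ with the following property. For all independent real random variables $X_1,\dots,X_n$ with median $0$, all $1\le p\le c\lambda$ and all real $t$,
\begin{equation}\label{mainineq}
|\P(S>t)-F_\lambda(t)|\le C\sqrt{p/\lambda}\,\Big\{\min\big(\P(S>t),F_\lambda(t)\big)+e^{-p}\Big\}.
\end{equation}
In particular, if $0<\eta<1$, $p\ge1$ and $\lambda\ge C'p/\eta^2$, then
\begin{equation}\label{rel}
(1-\eta)F_\lambda(t)\le\P(S>t)\le(1+\eta)F_\lambda(t)
\end{equation}
whenever either $\P(S>t)$ or $F_\lambda(t)$ is at least $e^{-p}$. Both statements remain true if the sum in \eqref{F} is restricted to $|J|\le3\lambda$.
\end{theorem}

We need two lemmas. The first is a relative form of the Kolmogorov--Rogozin concentration inequality (see Esseen (1968)). Its proof borrows from that of the level-one inequality of Talagrand (1996). Related local estimates for Rademacher sums are in Keller and Klein (2019). From now on we write
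\[
\eps=\sqrt{p/\lambda},\qquad H(x)=\P(S>x)+e^{-p},\qquad\rho(x)=\frac{\min(1,e^x)}{1+x^2}.
\]

\begin{lemma}\label{conc}
Suppose that the $X_i$ are independent with median $0$, that $D(1)=\lambda$, and that $1\le p\le2^{-16}\lambda$. Then $\E\rho(S-t)\le C\eps H(t)$ for all real $t$.
\end{lemma}

\begin{proof}
Let $h(x)=\max(-1,\min(x,1))$, so that $\sum\E h(X_i)^2=\lambda$. Since the median is $0$, the Cauchy--Schwarz inequality bounds the means of both the positive and the negative part of $h(X_i)$ by $(\E h(X_i)^2/2)^{1/2}$. The same bound follows for $|\E h(X_i)|$, and hence
\[
\lambda/2\le\sum\Var h(X_i)\le\lambda .
\]
Let $Z=\sum(h(X_i)-\E h(X_i))$. As $e^v\le1+v+v^2$ for $|v|\le1$, we have $\E e^{\eps Z}\le e^{\eps^2\lambda}=e^p$. Therefore
\[
\E(Z-2\eps\lambda)_+\le\eps^{-1}\E e^{\eps(Z-2\eps\lambda)}\le\eps^{-1}e^{-p}\le\eps\lambda e^{-p}.
\]
Fix $x$. Let $g$ be $0$ on $(-\infty,x-2]$, $1$ on $[x+2,\infty)$, and linear in between. Then
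\begin{equation}\label{covup}
\E g(S)Z\le2\eps\lambda\,\E g(S)+\E(Z-2\eps\lambda)_+\le2\eps\lambda H(x-2).
\end{equation}

To bound the same quantity from below, let $(X_i')$ be an independent copy of $(X_i)$, and let $S^{(i)}=S-X_i+X_i'$. Exchanging $X_i$ and $X_i'$ shows that
\[
\E g(S)Z=\frac12\sum_i\E\big(g(S)-g(S^{(i)})\big)\big(h(X_i)-h(X_i')\big).
\]
Each product is nonnegative, because $g$ and $h$ are nondecreasing. On the event $|S-x|\le1$ we have
\[
|g(S)-g(S^{(i)})|\ge\tfrac14\min(1,|X_i-X_i'|)\ge\tfrac18|h(X_i)-h(X_i')|.
\]
Also $\E(v-h(X_i'))^2\ge\Var h(X_i)$ for every real $v$. Integrating first in $X_i'$, we get $\E g(S)Z\ge\frac{\lambda}{32}\P(|S-x|\le1)$. Together with \eqref{covup} this gives
\begin{equation}\label{local}
\P(|S-x|\le1)\le64\,\eps H(x-2).
\end{equation}

Since $\eps\le1/256$, it follows that $H(x-1)-H(x)\le\frac14H(x-2)$. So $H(x-2)\le2H(x-1)$ implies $H(x-1)\le2H(x)$. The latter inequality holds for all sufficiently negative $x$, because $H$ has a positive limit at $-\infty$. By induction it holds for all $x$. Thus $H(t+j-2)\le4\max(1,2^{-j})H(t)$ for every integer $j$, and by \eqref{local}
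\[
\E\rho(S-t)\le C\sum_{j\in\mathbb Z}\rho(j)\,\P(|S-t-j|\le1)\le C\eps H(t)\sum_{j\in\mathbb Z}\rho(j)\max(1,2^{-j}).
\]
The last series converges.
\end{proof}

The second lemma says that a sum of bounded variables is roughly unimodal about its mean. The exchange argument in its proof is taken from Keller and Klein (2019), who also prove a version of (ii) for symmetric summands.

\begin{lemma}\label{uni}
There is an absolute constant $a\ge1$ such that the following holds. Let $R=\xi_1+\dots+\xi_n$, where the $\xi_i$ are independent and $|\xi_i|\le1$, and let $R$ have mean $\mu$ and variance $\sigma^2$. Then
\begin{enumerate}
\item[(i)] $\P(|R-\mu|\le a)\ge c/(1+\sigma)$;
\item[(ii)] $\P(|R-x|\le1)\le C\,\P(|R-y|\le a)$ if $x\le y\le\mu$ or $\mu\le y\le x$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the Berry--Esseen theorem there is an absolute $C_0\ge1$ such that, for $\sigma>0$ and every interval $U$, bounded or not,
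\begin{equation}\label{BE}
|\P(R\in U)-\P(\mu+\sigma\gamma\in U)|\le C_0/\sigma .
\end{equation}
Put $a_0=40C_0$, $a=3a_0$ and $q_r(x)=\P(|R-x|\le r)$. There are points $z_-\le\mu\le z_+$ with
\begin{equation}\label{z}
q_{a_0}(z_\pm)\ge\frac c{1+\sigma},\qquad\text{while}\qquad\sup_xq_a(x)\le\frac C{1+\sigma}.
\end{equation}
The second inequality is immediate from \eqref{BE}. For the first, if $\sigma\le20C_0$ take $z_\pm=\mu$ and use Chebyshev's inequality. Otherwise, by \eqref{BE}, each of $[\mu-\sigma,\mu]$ and $[\mu,\mu+\sigma]$ has probability at least $1/4$, and each is covered by at most $1+\sigma$ intervals of radius $1$ centered in it.

Next we show that
\begin{equation}\label{swap}
q_{a_0}(x)\,q_{a_0}(z)\le q_a(y)\,q_a(x+z-y)\qquad(x\le y\le z).
\end{equation}
Let $(\xi_i')$ be an independent copy of $(\xi_i)$, with sum $R'$, and let $\Delta_j=\sum_{i\le j}(\xi_i'-\xi_i)$. Let $\tau$ be the first $j\ge0$ with $\Delta_j\ge y-x$, or $n$ if there is none. As $\tau$ is a stopping time, exchanging $\xi_i$ and $\xi_i'$ for all $i>\tau$ preserves the joint law. Hence $R+\Delta_\tau$ and $R'-\Delta_\tau$ are independent copies of $R$. Suppose that $|R-x|\le a_0$ and $|R'-z|\le a_0$. Then $\Delta_n\ge y-x-2a_0$, and the steps of $(\Delta_j)$ are at most $2$, so $|\Delta_\tau-(y-x)|\le2a_0$. Therefore $R+\Delta_\tau$ is within $a$ of $y$, and $R'-\Delta_\tau$ is within $a$ of $x+z-y$. This proves \eqref{swap}.

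For $x\le y\le\mu$, we take $z=z_+$ in \eqref{swap} and use \eqref{z} to get $q_{a_0}(x)\le Cq_a(y)$. This gives the first case of (ii), and the second follows by reflection. The choice $x=z_-$, $y=\mu$ gives (i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We first show that
\begin{equation}\label{H}
|\P(S>t)-F_\lambda(t)|\le C\eps H(t).
\end{equation}
If $u=0$ the left side vanishes. Otherwise we may rescale so that $u=1$. Condition on $A=J$ and on $(X_i)_{i\in J}$. Then $R=S-B$ is a sum of independent variables bounded by $1$, and $\log\E e^{\theta R}=\Lambda(\theta)$, where $\Lambda=\Lambda_J$. We claim that, for this conditional law and all real $y$,
\begin{equation}\label{claim}
|\P(R>y)-\Psi_J(y)|\le C\,\P(|R-y|\le a).
\end{equation}
This is clear if $R$ is constant, so suppose that it is not.

Let $d\P_\theta=e^{\theta R-\Lambda(\theta)}d\P$. Under $\P_\theta$ the summands are still independent and bounded by $1$, and $R$ has mean $\Lambda'(\theta)$ and variance $\sigma^2=\Lambda''(\theta)$. For $|\theta|\le1$,
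\begin{equation}\label{untilt}
e^{\Lambda(\theta)-\theta y}\,\P_\theta(|R-y|\le a)\le e^a\,\P(|R-y|\le a).
\end{equation}
For $\theta\ge0$ let $\phi_\theta(x)=e^{-\theta x}I(x>0)$, so that
\[
\P(R>y)=e^{\Lambda(\theta)-\theta y}\,\E_\theta\phi_\theta(R-y).
\]

Suppose that $y=\Lambda'(\theta)$ with $0\le\theta\le1$. Then \eqref{esscher} equals $e^{\Lambda(\theta)-\theta y}\E\phi_\theta(\sigma\gamma)$. The sets $\{\phi_\theta>v\}$, $0<v<1$, are intervals. Integrating \eqref{BE} over $v$ and using Lemma \ref{uni}(i), we obtain
\[
|\E_\theta\phi_\theta(R-y)-\E\phi_\theta(\sigma\gamma)|\le\min(1,C_0/\sigma)\le C\,\P_\theta(|R-y|\le a).
\]
If instead $y>\Lambda'(1)$, then $\Psi_J(y)=0$, and Lemma \ref{uni}(ii) gives
\[
\E_1\phi_1(R-y)\le\sum_{j\ge0}e^{-j}\,\P_1(|R-y-j|\le1)\le C\,\P_1(|R-y|\le a).
\]
In both cases \eqref{untilt} yields \eqref{claim}. For $y<\Lambda'(0)$ the same argument compares $\P(R\le y)$ with $1-\Psi_J(y)$, using $-1\le\theta<0$ and the function $e^{-\theta x}I(x\le0)$.

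Now put $y=t-B$ in \eqref{claim} and remove the conditioning. The left side of \eqref{H} is at most $C\P(|S-t|\le a)\le C\E\rho(S-t)$, so \eqref{H} follows from Lemma \ref{conc}.

The terms of \eqref{F} with $|J|>3\lambda$ add up to at most
$\P(|A|>3\lambda)\le e^{-3\lambda+(e-1)\lambda}\le e^{-\lambda}$. Since $\sqrt x\,e^{-x}$ decreases for $x\ge1$,
\begin{equation}\label{small}
e^{-\lambda}\le\eps e^{-p}.
\end{equation}
Thus \eqref{H} holds for the restricted sum too. If $c$ is small, then $C\eps\le\frac12$ in \eqref{H}, and so $H(t)\le2(F_\lambda(t)+e^{-p})$. This proves \eqref{mainineq}, and \eqref{rel} follows from it.
\end{proof}

\begin{remark}
In the setting of \eqref{hms}, with $p_t<\infty$, we have $\P(S>t)\ge e^{-Cp_t}$. So for $\lambda\ge Cp_t/\eta^2$ the number $2F_\lambda(t)$ gives $\P(|S|>t)$ within a factor $1\pm\eta$. The terms of \eqref{F} with $J=\emptyset$ and $|J|=1$ are the counterparts of the two terms in \eqref{hms}. Discarding all the terms with $|J|>r$ costs at most $(\E|A|)^{r+1}/(r+1)!$. For identically distributed summands the terms depend only on $|J|$. Lower tails are estimated by applying the theorem to $(-X_i)$.
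\end{remark}

\begin{remark}
Theorem \ref{main} does not simplify the sum of the large terms, and for $n\le\lambda$ formula \eqref{F} is just an identity for $\P(S>t)$. Some complication of this kind is inherent in the problem. Let $X_i$ equal $a_i>0$ with probability $e^{-Lw_i}$, where $w_i>0$, and $0$ otherwise. For $0\le t<\sum a_i$ let $w$ be the minimum of $\sum_{i\in J}w_i$ subject to $\sum_{i\in J}a_i>t$. Then $e^{-Lw}\le\P(S>t)\le2^ne^{-Lw}$. Letting $L\to\infty$, we see that any formula which is always right within a constant factor at the level $t$ solves the knapsack problem.
\end{remark}

\section{The same estimates under limited independence}

Here we show that the tail is determined, to the same accuracy, by the joint laws of a limited number of summands. We use the method of sandwiching polynomials of Bazzi (2009). As in Diakonikolas, Kane and Nelson (2010), the polynomials come from Taylor expansions of smoothed indicators. To make the error relative, we let the smoothing depend on the large summands through the saddlepoint of Section 2.

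\begin{theorem}\label{kwise}
There are absolute constants $c,C>0$ with the following property. Let $Y_1,\dots,Y_n$ be $k$-wise independent real random variables with sum $T$. Let $X_1,\dots,X_n$ be independent, with the same marginal distributions and with sum $S$. Then for $1\le p\le ck$ and all real $t$,
\begin{equation}\label{kineq}
|\P(T>t)-\P(S>t)|\le C\sqrt{p/k}\,\big\{\P(S>t)+e^{-p}\big\}.
\end{equation}
Consequently Theorem \ref{main} holds, with other absolute constants, for $T$ in place of $S$ whenever $k\ge\lambda$.
\end{theorem}

We again take the medians to be $0$. Given $\lambda\ge1$, we rescale so that $u=u_\lambda$ is $0$ or $1$. A \emph{configuration} is a set $\omega$ of pairs $(i,v)$ with distinct indices $i$ and with $|v|>u$. For $x\in\R^n$ put
\[
\omega(x)=\{(i,x_i):|x_i|>u\},\qquad N(x)=|\omega(x)|,\qquad r(x)=\sum_ix_iI(|x_i|\le u)-b,
\]
where $b=\sum b_i$ and $b_i=\E X_iI(|X_i|\le u)$. Write $X=(X_i)$ and $Y=(Y_i)$.

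\begin{lemma}\label{fool}
For each $M\ge1$ there is $K=K(M)$ such that the following holds if $k\ge K\lambda$. Let $f(\omega,z)$ be measurable in $\omega$, entire in $z$ and real for real $z$, with
\begin{equation}\label{growth}
|f(\omega,z)|\le e^{M(\lambda+|\omega|+|z|)} .
\end{equation}
If $\chi:\R^n\to[-1,1]$ is measurable and $\chi(x)\le f(\omega(x),r(x))$ for all $x$, then
\[
\E\chi(Y)\le\E f(\omega(X),r(X))+e^{-\lambda}.
\]
\end{lemma}

\begin{proof}
For a configuration $\beta$ define $c_j(\beta)$ by
\[
\sum_{\beta'\subset\beta}(-1)^{|\beta\setminus\beta'|}f(\beta',z)=\sum_{j\ge0}c_j(\beta)\frac{z^j}{j!}.
\]
With $M_1=1+e^M$, the left side is bounded by $e^{M\lambda}M_1^{|\beta|}e^{M|z|}$. Cauchy's estimate on $|z|=j/M$, together with $j!\le j^j$ and $eM\le M_1$, gives $|c_j(\beta)|\le e^{M\lambda}M_1^{|\beta|+j}$. By inclusion and exclusion,
\[
f(\omega(x),r(x))=\sum_{l\ge0}f_l(x),\qquad f_l(x)=\sum_{\substack{\beta\subset\omega(x),\ j\ge0\\|\beta|+j=l}}c_j(\beta)\frac{r(x)^j}{j!}.
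\]
Put $W=M_1(N+|r|)$. As $\binom Ni\le N^i/i!$, we have $|f_l|\le e^{M\lambda}W^l/l!$. Summing over the index set of $\beta$ and expanding $r^j$, we see that $f_l$ is a finite sum of bounded functions, each depending on at most $l$ coordinates. Let $m$ be the largest even integer not exceeding $k$, and let $Q=\sum_{l<m}f_l$. Then $\E Q(Y)=\E Q(X)$.

We claim that everywhere on $\R^n$
\begin{equation}\label{sand}
\chi\le Q+2e^{M\lambda}(eW/m)^m .
\end{equation}
If $W\le m$, this follows from $\chi\le\sum_lf_l$ and
\[
\sum_{l\ge m}W^l/l!\le(W/m)^m\sum_{l\ge m}m^l/l!\le(eW/m)^m.
\]
If $W>m$, then in the same way $\sum_{l<m}W^l/l!\le(eW/m)^m$. So the right side of \eqref{sand} is at least $1$, and the claim holds again.

The functions $N^m$ and $r^m$ have the same means at $Y$ as at $X$. Since $m$ is even,
\[
\E W(Y)^m\le(2M_1)^m\,\E\big(N(X)^m+r(X)^m\big)\le2^m\,\E W(X)^m .
\]
Both $(2eW/m)^m$ and $\sum_{l\ge m}W^l/l!$ are at most $e^{-m}e^{2e^2W}$. Hence \eqref{sand} gives
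\[
\E\chi(Y)\le\E f(\omega(X),r(X))+3e^{M\lambda-m}\,\E e^{2e^2W(X)} .
\]
Now $N(X)$ is a sum of independent indicators, and has mean at most $\lambda$. Also $r(X)$ is a sum of independent centered variables bounded by $2$, and has variance at most $\lambda$. So for each fixed $s>0$, both $\E e^{sN(X)}$ and $\E e^{\pm sr(X)}$ are at most $e^{C(s)\lambda}$. By the Cauchy--Schwarz inequality, $\E e^{2e^2W(X)}\le2e^{C(M)\lambda}$. It remains to take $K$ large.
\end{proof}

Next we need entire majorants and minorants of $I(x>0)$ whose error carries an exponential weight. Extremal functions of this kind were found by Graham and Vaaler (1981). A crude construction is enough here.

\begin{lemma}\label{maj}
For $0\le\theta\le1$ there are entire functions $g_\theta^\pm$, real on $\R$ and depending continuously on $\theta$, such that for real $x$ and complex $z$
\begin{gather*}
g_\theta^-(x)\le I(x>0)\le g_\theta^+(x),\qquad g_\theta^+(x)-g_\theta^-(x)\le\frac{Ce^{\theta x}}{1+x^2},\\
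|g_\theta^\pm(z)|\le Ce^{\theta\operatorname{Re}z+4|\operatorname{Im}z|}.
\end{gather*}
\end{lemma}

\begin{proof}
Let $\phi(x)=e^{-\theta x}I(x>0)$, and let $\kappa(z)$ be the multiple of $(\sin z/z)^4$ that has integral $1$ over $\R$. Since $|\kappa(z)|\le Ce^{4|\operatorname{Im}z|}(1+|z|)^{-4}$, the convolution $\phi*\kappa$ is entire and bounded by $Ce^{4|\operatorname{Im}z|}$. For real $x\ne0$ and real $v$,
\[
|\phi(x+v)+\phi(x-v)-2\phi(x)|\le8v^2/x^2 .
\]
Indeed, the left side is at most $2$, which settles the case $|v|\ge|x|/2$. In the other case $|\phi''|\le\theta^2e^{-\theta|x|/2}\le8/x^2$ between $x-v$ and $x+v$. As $\kappa$ is an even density with finite second moment, and $0\le\phi\le1$, we get
\[
|\phi*\kappa(x)-\phi(x)|\le C/(1+x^2)\qquad(x\in\R).
\]
The entire function $w(z)=(\sin z/z)^2+(\cos z/(z-\pi/2))^2$ is bounded by $Ce^{2|\operatorname{Im}z|}$, and on $\R$ it lies between $c/(1+x^2)$ and $C/(1+x^2)$. So we may take $g_\theta^\pm(z)=e^{\theta z}\big(\phi*\kappa(z)\pm C_1w(z)\big)$ with a large absolute constant $C_1$.
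\end{proof}

\begin{proof}[Proof of Theorem \ref{kwise}]
Let $\chi(x)=I(\sum x_i>t)$ and $\lambda\ge2^{16}p$. We will construct functions $f^\pm$ as in Lemma \ref{fool}, with an absolute constant $M$, such that
\begin{gather}
f^-(\omega(x),r(x))\le\chi(x)\le f^+(\omega(x),r(x))\qquad(x\in\R^n),\label{one}\\
\E(f^+-f^-)(\omega(X),r(X))\le C\eps H(t).\label{two}
\end{gather}
Granting this, take $\lambda=k/K(M)$, which is allowed if $c$ is small. Apply Lemma \ref{fool} to the pairs $(\chi,f^+)$ and $(-\chi,-f^-)$. With \eqref{one} and \eqref{two}, this gives
\[
|\P(T>t)-\P(S>t)|\le C\eps H(t)+e^{-\lambda},
\]
and \eqref{kineq} follows from \eqref{small}. The last assertion of the theorem follows by adding \eqref{kineq} to \eqref{H} and absorbing $H(t)$ as before.

For a configuration $\omega$, let $J$ be its index set and let $y=t-\sum_{(i,v)\in\omega}v$. If $u=0$, we simply take $f^\pm(\omega,z)=I(y<0)$. So let $u=1$. If $\P(A=J)=0$, put $\theta=0$. Otherwise write $\Lambda=\Lambda_J$, and put $\theta=0$ if $y\le\Lambda'(0)$ and $\theta=1$ if $y>\Lambda'(1)$. In the remaining case let $\theta\in(0,1]$ solve $\Lambda'(\theta)=y$. For each $J$ this is a monotone function of $y$, hence measurable. Define
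\[
f^\pm(\omega,z)=g_\theta^\pm(z+b-y).
\]
For $\omega=\omega(x)$ we have $r(x)+b-y=\sum x_i-t$, so \eqref{one} holds.

To check \eqref{growth}, note that $|f^\pm(\omega,z)|\le Ce^{\theta(b-y)+5|z|}$. If $\theta>0$, then $y>\Lambda'(0)=\sum_{i\notin J}\mu_i$, where $\mu_i=\E(X_i\mid|X_i|\le1)$. We have $|b_i|\le1$ for all $i$, and $|b_i-\mu_i|\le\P(|X_i|>1)$ for $i\notin J$. Thus $b-y\le|\omega|+\lambda$, which is what we need.

It remains to prove \eqref{two}. Condition on $\omega(X)$, let $R$ and $\P_\theta$ be as in Section 2, and put $V=R-y=S-t$. By Lemmas \ref{maj} and \ref{conc}, it suffices to show that, for the conditional law,
\begin{equation}\label{three}
\E\frac{e^{\theta V}}{1+V^2}\le C\,\E\rho(V).
\end{equation}
Consider first the part where $V<0$. If $\theta=1$, the integrand there equals $\rho(V)$. If $\theta<1$, then $y\le\Lambda'(\theta)=\E_\theta R$. By Lemma \ref{uni}(ii) for $\P_\theta$, and then \eqref{untilt}, this part is at most
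\[
e^{\Lambda(\theta)-\theta y}\sum_{j\ge0}\frac{\P_\theta(|R-(y-j)|\le1)}{1+j^2}\le C\,\P(|V|\le a)\le C\,\E\rho(V).
\]
Now consider the part where $V\ge0$. If $\theta=0$, the integrand there equals $\rho(V)$. If $\theta>0$, then $y\ge\E_\theta R$, and the same estimate applies with $y+j$ in place of $y-j$. This proves \eqref{three}.
\end{proof}

\begin{remark}
Applying \eqref{kineq} to $(Y_i)$ and to $(-Y_i)$, we see that for $p\ge1$, $k\ge Cp$ and $s\ge0$,
\[
\tfrac12\P(|S|>s)-e^{-p}\le\P(|T|>s)\le\tfrac32\P(|S|>s)+e^{-p}.
\]
Thus any upper or lower tail estimate for independent summands carries over to $k$-wise independent ones, within constant factors, down to probability $e^{-ck}$. For example, under its hypotheses \eqref{hms} holds with $T$ on the left, and with other values of $c$ and $C$, as soon as $k\ge Cp_t$.
\end{remark}

\section{Sharpness of the error terms}

Sums of random signs show that neither theorem can be improved in order, even for symmetric, identically distributed summands.

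\begin{proposition}
Let $S$ be a sum of $n\ge2$ independent symmetric signs. Let $T$ be the sum of these signs conditioned on their product being $-1$, which makes them $(n-1)$-wise independent. For each $1\le p\le n$ there is $s\ge0$ such that $\P(S\ge s)\ge e^{-p}$ and
\[
\P(S=s)\ge|\P(T\ge s)-\P(S\ge s)|\ge c\sqrt{p/n}\;\P(S\ge s).
\]
\end{proposition}

\begin{proof}
The conditioned law has density $1-\prod x_i$ with respect to the uniform one. For $s=n-2j\ge0$ we use the identities
\[
\sum_{l\le j}(-1)^l\binom nl=(-1)^j\binom{n-1}j,\qquad\sum_{l\le j}(n-2l)\binom nl=n\binom{n-1}j .
\]
They give
\[
|\P(T\ge s)-\P(S\ge s)|=2^{-n}\binom{n-1}j=\frac1n\,\E\,S\,I(S\ge s),
\]
and the middle term is at most $\P(S=s)$. So we need a value $s\ge0$ of $S$ with $\P(S\ge s)\ge e^{-p}$ and $\E(S\mid S\ge s)\ge c\sqrt{pn}$. For $p$ larger than an absolute constant, this is provided by the standard bound $\P(S\ge c\sqrt{qn})\ge ce^{-q}$, $1\le q\le n$, with $q=p/2$ (see e.g.\ Montgomery-Smith (1990)). For smaller $p$, take the least nonnegative value of $S$. Then $\P(S\ge s)\ge\frac12$ and $\E(S\mid S\ge s)\ge\frac12\E|S|\ge c\sqrt n$.
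\end{proof}

\begin{remark}
With $n=k+1$ and $t=s-1$, the proposition shows that the factor $\sqrt{p/k}$ in \eqref{kineq} is of the right order. If $p>n$, we have $\P(T\ge n)=0$ although $\P(S\ge n)>e^{-p}$. Hence relative error $\eta<1$ at all probabilities of at least $e^{-p}$ requires, in general, $k\ge cp/\eta^2$.

For Theorem \ref{main}, take $\lambda=n/4$. Then $u=2$ and $F_\lambda=\Psi_\emptyset$, which is continuous for $|t|<n\tanh\frac12$. Hoeffding's inequality gives $s\le\sqrt{2pn}$, so $s$ lies in this range when $p\le c\lambda$. At $t=s$ the function $\P(S>t)$ jumps by at least $c\sqrt{p/\lambda}\,\{\P(S\ge s)+e^{-p}\}$. So the factor $\sqrt{p/\lambda}$ in \eqref{mainineq} is of the right order as well.
\end{remark}

\end{document}
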